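# The extension complexity of the mixing set with a fixed number of capacities

Claude

*Autonomous unpublished manuscript*

## Model:

$$X=\{(s,x)\in\mathbb R\times\mathbb Z^{N_1}\times\dots\times\mathbb Z^{N_k}:\ s+a_jx_{ji}\ge b_{ji},\ \forall i\in N_j,\ j=1,\dots,k\}$$

where $k\ge2$, $N_j=\{1,\dots,n_j\}$, the capacities $a_j$ are positive integers and the $b_{ji}$ are integers. No divisibility is assumed, and the integer variables are unrestricted in sign. After translating and reordering the variables,

$$0\le b_{j1}\le\dots\le b_{jn_j}<a_j .$$

**Notation:** $X^+=X\cap\{s\ge0\}$, and $P$, $P^+$ are the convex hulls of $X$, $X^+$. The integers $n\ge2$, $\beta\ge1$ and $d$ satisfy

$$n_j\le n,\qquad a_j\le2^\beta,\qquad d=\lceil k/2\rceil .$$

The extension complexity $\operatorname{xc}$ of a polyhedron is the least number of inequalities in a linear extended formulation of it. It does not increase when we pass to a face or an affine image. Throughout, $k$ is fixed and constants in $O(\cdot)$ may depend on $k$.

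**Results:** We determine the exponent of $n$ in the worst-case size of a linear formulation, for every $k$.

- $P$ and $P^+$ have formulations of size $O(n^{\lceil k/2\rceil}(\beta\log n)^{k+1})$ (Theorem 1).
- Some instances with $\beta=O(\log n)$ need $n^{\lceil k/2\rceil-o(1)}$ inequalities (Theorem 4). No complexity assumption is used.
- Computing the minimum of a linear function over $X$ or $X^+$ is equivalent to $k$-SUM, up to factors polynomial in $\log n$ and the bit length of the data (Theorem 2).

**Earlier work:** Günlük and Pochet (2001) described the hull for one capacity. For divisible capacities, Zhao and de Farias (2008) gave a polynomial algorithm, and Conforti, Di Summa and Wolsey (2008) a formulation of quadratic size. Agra and Constantino [1] described $P$ for two nondivisible capacities, starting from a union of $O(n^2)$ polyhedra. With an unbounded number of capacities, optimization is NP-hard (Eisenbrand and Rothvoß, 2009).

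For fixed $k$, the disjunction of [1], the method of Balas (1998) and the vertex bound of Cook, Hartmann, Kannan and McDiarmid (1992) give size $n^k\beta^{O(1)}$. We know of no better earlier bound for general capacities. Exponential lower bounds are known for knapsack polytopes, the strongest being that of Pelleriti and Pokutta (2026), but they do not determine an exponent for fixed $k$.

## Decomposition:

Let $g$ be the vector with $s=a_1\cdots a_k$ and $x_{ji}=-s/a_j$. Then $X=X^++\mathbb Zg$, so

$$P=P^++\mathbb Rg\qquad\text{and}\qquad \operatorname{xc}(P)\le\operatorname{xc}(P^+).\tag{1}$$

The recession cone of $P^+$ is

$$K=\{(s,x):s\ge0,\ s+a_jx_{ji}\ge0\ \ \forall j,i\}.$$

It is generated by $g$ and the unit vectors of the variables $x_{ji}$.

As in [1], for $i\in N_j$ and $y\in\mathbb Z$ let $x^j(i,y)\in\mathbb Z^{N_j}$ have entry $y$ in positions $1,\dots,i$ and entry $y+1$ in the other positions. It satisfies the rows of class $j$ if and only if $s+a_jy\ge b_{ji}$. For a given $s$, the least feasible vector of class $j$ has entries $\lceil(b_{jt}-s)/a_j\rceil$. These are nondecreasing in $t$ and differ by at most one, so the least vector has the form $x^j(i,y)$.

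Put $r=k+1$ and number the coordinates of $\mathbb R^r$ from $0$ to $k$. For $z=(s,y_1,\dots,y_k)$ and $I=(i_1,\dots,i_k)\in N_1\times\dots\times N_k$ let

$$Az=(s,\ s+a_1y_1,\dots,\ s+a_ky_k),\qquad b^I=\sum_{j=1}^k b_{ji_j}e_j,$$

$$X_I=\{z\in\mathbb Z^r:Az\ge b^I\}.$$

Let $\pi$ be the linear map that keeps $s$ and sets $x_{jt}=y_j$ for all $t$. Let $\chi_{ji}$ be the indicator vector of the variables $x_{jt}$ with $t>i$. Then

$$P^+=\operatorname{conv}\Big\{\pi(z)+\sum_j\chi_{ji_j}:\ I\in N_1\times\dots\times N_k,\ z\text{ a vertex of }\operatorname{conv}X_I\Big\}+K.\tag{2}$$

Indeed, the listed points lie in $X^+$. Conversely, take a point of $X^+$, round $s$ down, and lower $x$ to its least feasible value. This subtracts a nonnegative vector, which lies in $K$, and leaves a point $\pi(z)+\sum_j\chi_{ji_j}$ with $z\in X_I$. Finally, $\pi$ maps the recession cone $\{z:Az\ge0\}$ of $\operatorname{conv}X_I$ into $K$.

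The next lemma shows that a few rounding rules, chosen without knowing $I$, locate all the vertices in (2). The grouping of slacks by powers of two is as in Cook et al. (1992).

**Lemma 1:** *There are a constant $c_1=c_1(k)$ and a family $\mathcal U$ of $O(\beta^{k+1})$ unimodular $r\times r$ matrices with the following property. For every $I$ and every vertex $z$ of $\operatorname{conv}X_I$, some $U\in\mathcal U$ satisfies*

$$\|U^{-1}(z-A^{-1}b^I)\|_\infty\le c_1 .$$

*The family is computable in time polynomial in $\beta$, and its entries have $O(\beta)$ bits.*

**Proof:** For each $\theta\in\{1,2,4,\dots,2^{k\beta}\}^r$ put $D=\operatorname{diag}(1/\theta_i)$. The algorithm of Lenstra, Lenstra and Lovász (1982) finds, in polynomial time, a unimodular $U$ such that the columns of $B=DAU$ satisfy

$$\prod_i\|B_i\|\le2^{r(r-1)/4}|\det B|,\qquad \max_i\|B_i\|\le2^{(r-1)/2}\max_i\|(DA)_i\| .$$

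Let $\mathcal U$ consist of these matrices. The second inequality bounds the entries of $U=A^{-1}D^{-1}B$ by $2^{O(\beta)}$.

Let $z$ be a vertex and $\sigma=Az-b^I$. No integer vector $u\ne0$ has $|Au|\le\sigma$ componentwise, since otherwise $z\pm u\in X_I$. Taking $u=(\det A)A^{-1}e_i$ shows that $\sigma_i<\det A\le2^{k\beta}$. We can therefore choose $\theta$ with $\theta_i\le\sigma_i+1<2\theta_i$ for all $i$.

Every integer $u\ne0$ then has $|(Au)_i|\ge\theta_i$ for some $i$, so every column of $B$ has length at least $1$. The vector $\xi=U^{-1}(z-A^{-1}b^I)$ solves $B\xi=D\sigma$, and $\|D\sigma\|\le2\sqrt r$. By Cramer's rule and Hadamard's inequality,

$$|\xi_i|\le\frac{\|D\sigma\|\prod_{l\ne i}\|B_l\|}{|\det B|}\le2\sqrt r\,2^{r(r-1)/4}.\qquad\square$$

Let $\Omega$ be the set of pairs $\omega=(U,u)$ with $U\in\mathcal U$, $u\in\mathbb Z^r$ and $\|u\|_\infty\le c_1+k$. Thus $|\Omega|=O(\beta^{k+1})$. We round each right-hand side separately:

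$$z^\omega_{ji}=U\lfloor b_{ji}U^{-1}A^{-1}e_j\rfloor+\begin{cases}Uu&\text{if }j=1\\0&\text{if }j>1\end{cases}$$

$$\rho^\omega_{ji}=Az^\omega_{ji}-b_{ji}e_j,\qquad q^\omega_{ji}=\pi(z^\omega_{ji})+\chi_{ji}.$$

**Proposition 1:**

$$P^+=\operatorname{conv}\Big\{\sum_jq^\omega_{ji_j}:\ \omega\in\Omega,\ I\in N_1\times\dots\times N_k,\ \sum_j\rho^\omega_{ji_j}\ge0\Big\}+K .$$

**Proof:** The inequality says that $\sum_jz^\omega_{ji_j}\in X_I$, so the listed points are feasible. Let $z$ be a vertex of $\operatorname{conv}X_I$ and take $U$ from Lemma 1. The integer vector

$$u=U^{-1}z-\sum_j\lfloor b_{ji_j}U^{-1}A^{-1}e_j\rfloor$$

has $\|u\|_\infty\le c_1+k$, and $z=\sum_jz^{(U,u)}_{ji_j}$. So every point in (2) is listed. $\square$

## Formulation:

In Proposition 1, both the point and its feasibility test are sums of one term per class. We can therefore split the classes into two halves, as Horowitz and Sahni (1974) did for the knapsack problem. We join the halves by the standard decomposition used in range searching (Bentley, 1980).

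**Theorem 1:** *For fixed $k$ and arbitrary capacities $a_j\le2^\beta$,*

$$\operatorname{xc}(P)\le\operatorname{xc}(P^+)=O\big(n^{\lceil k/2\rceil}(\beta\log n)^{k+1}\big).$$

**Proof:** Write $I=(I',I'')$, where $I'$ contains the first $d$ indices. Each half has at most $n^d$ possible values. Let $\rho^\omega(I')$, $q^\omega(I')$, $\rho^\omega(I'')$ and $q^\omega(I'')$ be the corresponding partial sums. The feasibility test is

$$\rho^\omega(I')\ge-\rho^\omega(I'').\tag{3}$$

Fix $\omega$. In each coordinate, replace the values occurring on the two sides of (3) by their ranks in a common sorted list, with equal values receiving equal ranks. Write numbers with a fixed length of $\ell=O(\log n)$ bits. For ranks $\alpha$ and $\gamma$, we have $\alpha\ge\gamma$ if and only if there is a binary word $w$ such that $\alpha+1$ begins with $w1$ and $\gamma$ begins with $w0$.

Let $h=(\omega,w_0,\dots,w_k)$ specify $\omega$ and one word per coordinate. Let $E'_h$ and $E''_h$ be the sets of halves $I'$ and $I''$ that have the required prefixes. For each $\omega$, the pairs satisfying (3) form exactly the union of the products $E'_h\times E''_h$. Moreover, each half belongs to at most $\ell^r$ of these sets. Consider the system

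$$(s,x)=\sum_h\Big(\sum_{I'\in E'_h}\lambda_{hI'}\,q^\omega(I')+\sum_{I''\in E''_h}\mu_{hI''}\,q^\omega(I'')\Big)+v$$

$$\sum_{I'\in E'_h}\lambda_{hI'}=\sum_{I''\in E''_h}\mu_{hI''}\qquad\forall h$$

$$\sum_{h,I'}\lambda_{hI'}=1,\qquad\lambda,\mu\ge0,\qquad v\in K .$$

A sum of two convex hulls is the convex hull of the pairwise sums. By Proposition 1, the system therefore projects onto $P^+$. It has at most $2n^d\ell^r|\Omega|+kn+1$ inequalities. $\square$

## Zero sums:

For nonempty finite sets $W_1,\dots,W_k\subset\mathbb Z$ let

$$S(W)=\operatorname{conv}\{(e_{w_1},\dots,e_{w_k})\in\mathbb R^{W_1}\times\dots\times\mathbb R^{W_k}:\ w_1+\dots+w_k=0\}.$$

The $k$-SUM problem asks whether $S(W)$ is nonempty.

**Proposition 2:** *Suppose that $|w|\le H$ for all $w\in\bigcup_jW_j$, where $H\ge1$ is an integer. There are a set $X$ with $n_j=|W_j|$ and an affine function $\psi\ge0$ on $X$ such that $S(W)$ is an affine image of the face $P\cap\{\psi=0\}$. The data of $X$ and $\psi$ are integers with $O(\log(2H))$ bits.*

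**Proof:** Put $Q=kH+1$, $M=k!\,Q$ and

$$a_1=M,\qquad a_j=(j-1)M+1\quad(1<j<k),\qquad a_k=a=a_1\cdots a_{k-1}.$$

The numbers $a_1,\dots,a_{k-1}$ are at least $kQ$. They are pairwise coprime, because every prime below $k$ divides $M$. Also $Q$ divides $a$.

Class $j$ has one row for each $w\in W_j$, with right-hand side

$$b_j(w)=\frac a{a_j}\Big\lceil\frac{a_jw}Q\Big\rceil=\frac aQw+\varepsilon_j(w)\quad(j<k),\qquad b_k(w)=-\frac aQw .$$

Here $\varepsilon_j(w)$ is an integer with $0\le\varepsilon_j(w)<a/(kQ)$.

Within a class, these numbers are distinct modulo $a_j$. For $j=k$ this follows from $2H<Q$. For $j<k$, the factor $a/a_j$ is invertible modulo $a_j$, and $w>w'$ implies $2\le a_j(w-w')/Q\le a_j-2$.

Reduce the right-hand sides modulo $a_j$ and sort them. Let $w_{ji}$ be the element belonging to row $i$, and put $b_{j0}=b_{jn_j}-a_j$. Define

$$\delta_j=s+\sum_{t\in N_j}(b_{jt}-b_{j,t-1})x_{jt}-b_{jn_j},$$

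$$\eta_{ji}=x_{j,i+1}-x_{ji}\quad(i<n_j),\qquad\eta_{jn_j}=1+x_{j1}-x_{jn_j}.$$

The inequality $\delta_j\ge0$ is a mixing inequality of Günlük and Pochet (2001). At $x^j(i,y)$ we have $\eta_j=e_i$ and $\delta_j=s+a_jy-b_{ji}$, which is the slack of row $i$. Every other row of the class has larger slack. When $x$ is the least feasible vector for $s$, the slack of row $t$ is $(s-b_{jt})\bmod a_j$.

Let

$$\psi=\delta_k+\sum_{j<k}\Big(a\,\delta_j-\sum_{i\in N_j}\varepsilon_j(w_{ji})\,\eta_{ji}\Big).$$

All variables have positive coefficients in $\psi$. This is because their coefficients in $\delta_j$ are at least $1$, while their coefficients in the inner sum are differences of two values of $\varepsilon_j$. To prove $\psi\ge0$ and find its zeros, it therefore suffices to consider points with $s$ integer and $x$ least feasible.

At such a point, let $w_j$ be the element selected by $\eta_j$, and put $\varepsilon=\sum_{j<k}\varepsilon_j(w_j)\in[0,a/Q)$. Then

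$$\psi=\delta_k-\varepsilon+a\sum_{j<k}\delta_j ,$$

where all $\delta_j$ are nonnegative integers. If $\delta_j\ge1$ for some $j<k$, then $\psi>0$. Otherwise $s\equiv b_j(w_j)\pmod{a_j}$ for all $j<k$, and the Chinese remainder theorem gives $s\equiv\sum_{j<k}b_j(w_j)\pmod a$. The row of $w\in W_k$ then has slack

$$\frac aQ\big((w_1+\dots+w_{k-1}+w)\bmod Q\big)+\varepsilon .\tag{4}$$

Hence $\psi=(a/Q)\big((\sum_jw_j)\bmod Q\big)\ge0$. Since $|\sum_jw_j|<Q$, equality holds only if $\sum_jw_j=0$.

Conversely, suppose $\sum_jw_j=0$. Take $s=\sum_{j<k}b_j(w_j)$ and the least feasible $x$. For $j<k$ the row of $w_j$ has slack zero. By (4), the row of $w_k$ has the smallest slack in its class. So $\eta$ selects $(w_1,\dots,w_k)$ and $\psi=0$.

The face $P\cap\{\psi=0\}$ is the convex hull of the points of $X$ that it contains. Thus $\eta$ maps it onto $S(W)$. $\square$

**Example 1.** For $W_1=W_2=\{0,1\}$ and $W_3=\{-1,0\}$ we obtain

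$$\begin{aligned}X=\{(s,x):\ &s+24x_{11}\ge0,&&s+25x_{21}\ge0,&&s+600x_{31}\ge0,\\&s+24x_{12}\ge6,&&s+25x_{22}\ge18,&&s+600x_{32}\ge150\}\end{aligned}$$

and $\psi=\delta_3+600(\delta_1+\delta_2)-18(1+x_{21}-x_{22})$. The points with $x$ least feasible and $\delta_1=\delta_2=0$ are:

| $s\bmod600$ | $(w_1,w_2,w_3)$ | $\psi$ |
|---|---|---|
| $0$ | $(0,0,0)$ | $0$ |
| $150$ | $(1,0,-1)$ | $0$ |
| $168$ | $(0,1,-1)$ | $0$ |
| $318$ | $(1,1,-1)$ | $150$ |

**Optimization:** Propositions 1 and 2 give reductions in both directions.

**Theorem 2:** *Fix $k$. Suppose all input numbers, including objective coefficients, are integers of absolute value at most $2^\beta$, and put $\ell=\beta+\log n$.*

*(a) An instance of $k$-SUM with lists of length at most $n$ reduces, in time $n\ell^{O(1)}$, to one linear minimization over a set $X$ (or $X^+$) with $O(\ell)$-bit data.*

*(b) The minimum of a linear function over $X$ or $X^+$ can be computed in time $n\ell^{O(1)}$ with $\ell^{O(1)}$ calls to $k$-SUM, on lists of at most $n$ integers with $O(\ell)$ bits.*

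**Proof:** An objective $c$ is bounded below on $X^+$ if and only if all $c_{ji}\ge0$ and $cg\ge0$. It is bounded below on $X$ if and only if, in addition, $cg=0$, and then the two minima agree.

Part (a) now follows by minimizing $\psi$. For (b), it suffices to treat a bounded objective on $X^+$. The integers $cq^\omega_{ji}$ and the vectors $\rho^\omega_{ji}$ have $O(\ell)$ bits. Using partial sums of $c$, they can all be computed in time $n\ell^{O(1)}$.

By Proposition 1 and binary search, it suffices to decide, for given $\omega$ and an integer $\tau$, whether some $I$ satisfies

$$\sum_j\rho^\omega_{ji_j}\ge0,\qquad\tau-\sum_jcq^\omega_{ji_j}\ge0 .$$

After absorbing $\tau$ into the first class, these are $k+2$ inequalities of the form $v_1+\dots+v_k\ge0$. Here $v_j$ depends only on $i_j$, and $|v_j|\le2^{\ell'}$ for an integer $\ell'=O(\ell)$.

We replace them by equations, using a standard device (see Vassilevska Williams and Williams, 2013). Put $\Sigma_h=\sum_j\lfloor v_j/2^h\rfloor$. Then $\sum_jv_j\ge0$ if and only if $0\le\Sigma_h\le k$ for some $0\le h\le\ell'$. Sufficiency is clear. For necessity, take the largest $h$ with $\Sigma_h\ge0$, and use $\Sigma_{\ell'}\le k$ and $\Sigma_h\le2\Sigma_{h+1}+k$.

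Enumerating $h$ and the value of $\Sigma_h$ for each inequality leaves $O(\ell^{k+2})$ systems of $k+2$ equations. Each system is equivalent to one instance of $k$-SUM, because for integers $E_e$ with $|E_e|<\Gamma$,

$$\sum_e\Gamma^eE_e=0\iff E_e=0\text{ for all }e.\tag{5}$$

$\square$

For example, Alman and Vassilevska Williams (2026) give a truly subquadratic algorithm for 3-SUM. Chan, Itakura, Ma and Yu (2026) give, for each odd $k\ge3$, a randomized algorithm for integer $k$-SUM in time $O(n^{d-\epsilon_k})$ with $\epsilon_k>0$. By Theorem 2, these exponents carry over to mixing sets with polynomially bounded data. We now show that linear formulations admit no such improvement.

## Lower bound:

We first work over a finite field, with a polytope built from a Reed–Solomon code.

**Notation:** $p>k$ is a prime and $F=\mathbb F_p$. For a matrix $Y$ with $d$ rows let

$$Y(j)=(1,j,\dots,j^{d-1})\,Y,\qquad j=1,\dots,k .$$

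By the Vandermonde determinant, any $d$ of these $k$ vectors determine $Y$ and span its row space. For a subspace $V\subseteq F^d$, we write $V^t$ for the space of $d\times t$ matrices whose columns lie in $V$. Let

$$C_{p,m}=\operatorname{conv}\{(e_{G(1)},\dots,e_{G(k)}):G\in F^{d\times m}\}\subset(\mathbb R^{F^m})^k .$$

The first lemma constructs a valid inequality for $C_{p,t}$, where $t$ is a constant. We then pull it back to $C_{p,m}$ by random linear maps.

**Lemma 2:** *There is $t=t(k)$ such that, for every prime $p>k$, there are a set $T\subset F^{d\times t}$ and a real function $f(Y)=\sum_jf_j(Y(j))$ on $F^{d\times t}$ with these properties:*

*(i) for every subspace $V\ne0$, the set $T$ meets every affine subspace of $V^t$ of codimension at most $2d^3$;*

*(ii) $f\ge0$, $f(0)=1$, and $f=0$ on $T$.*

**Proof:** Put $\kappa=2d^3$. For each of the at most $p^{d^2}$ nonzero subspaces $V$, draw $t^2p^{\kappa+1}$ independent uniform elements of $V^t$. Let $T$ be the set of all samples.

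Each $V^t$ has at most $p^{\kappa(dt+1)}$ affine subspaces of codimension at most $\kappa$. Each of these is missed with probability at most $e^{-pt^2}\le p^{-t^2}$. So (i) fails with probability at most

$$p^{d^2+\kappa(dt+1)-t^2}.$$

We also require the following.

$(*)$ *Each sample is nonzero, and its row space meets the sum of the row spaces of any $k-1$ other samples only in $0$.*

Let $Z$ be uniform in $V^t$ and let $\lambda\in F^{1\times d}$. Then $\lambda Z=0$ if $\lambda$ vanishes on $V$, and otherwise $\lambda Z$ is uniform in $F^t$. The probability that some $\lambda$ of the second kind puts $\lambda Z$ in a given subspace of dimension at most $(k-1)d$ is at most $p^{kd-t}$. So $(*)$ fails with probability at most

$$\big(t^2p^{d^2+\kappa+1}\big)^kp^{kd-t}.$$

For $t$ large in terms of $k$, both bounds are below $1/2$ for all $p$. Fix $T$ satisfying (i) and $(*)$.

Let $T_j=\{Z(j):Z\in T\cup\{0\}\}$. We claim that

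$$Y(j)\in T_j\ \text{ for all }j\quad\Longrightarrow\quad Y\in T\cup\{0\}.\tag{6}$$

Choose $Z_j\in T\cup\{0\}$ with $Y(j)=Z_j(j)$. If one matrix is chosen at least $d$ times, then $Y$ equals it. Otherwise, for each $j$ there are at least $k-d+1\ge d$ indices $l$ with $Z_l\ne Z_j$. The vectors $Y(l)$ for these indices span the row space of $Y$. So $Y(j)$ lies both in the row space of $Z_j$ and in the sum of the row spaces of those $Z_l$. By $(*)$, $Y(j)=0$. This holds for every $j$, so $Y=0$, which proves (6).

For each $Z\in T$ choose $j_Z$ with $Z(j_Z)\ne0$. Using brackets for indicators, define

$$f(Y)=1-\sum_{Z\in T}[\,Y(j_Z)=Z(j_Z)\,]+k\sum_{j=1}^k[\,Y(j)\notin T_j\,].$$

By $(*)$, a nonzero vector lies in the row space of at most one member of $T$. Hence the first sum is always at most $k$, equals $0$ at $Y=0$, and equals $1$ on $T$. By (6), the second sum is at least $1$ outside $T\cup\{0\}$, and it vanishes on $T\cup\{0\}$. This proves (ii). $\square$

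The next proof combines the collision estimate of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989) with a bound on the span of the large Fourier coefficients, in the spirit of Chang (2002).

**Lemma 3:** *Let $V\ne0$, let $\mathcal C$ be a nonempty subset of $V^m$, and let $R\ge1$. Suppose that*

$$|\{G\in\mathcal C:\lambda G=w\}|\le|\mathcal C|/R$$

*for every $w$ and every $\lambda\in F^{1\times d}$ that does not vanish on $V$. Let $L$ be uniform in $F^{m\times t}$. Then, with probability at least $1-(4p^{3dt}/R)^{2d}$, the set $\mathcal CL$ contains an affine subspace of $V^t$ of codimension at most $2d^3$.*

**Proof:** Identify $V$ with $F^u$, where $1\le u\le d$. Write $\mathrm e(x)=\exp(2\pi\mathrm ix/p)$. For $\Lambda\in F^{t\times u}$ put

$$\varphi(\Lambda)=\mathbb E_{G\in\mathcal C}\ \mathrm e(\operatorname{tr}GL\Lambda).$$

Call $\Lambda$ *heavy* if $|\varphi(\Lambda)|>p^{-ut}/2$. This depends only on the restriction of $L$ to the column space of $\Lambda$.

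Let $E\subseteq F^t$ be a subspace that does not contain this column space, and condition on $L|_E$. Choose a row vector $\zeta$ that vanishes on $E$ and has $\lambda=\zeta\Lambda\ne0$. For an independent uniform column $y\in F^m$, the matrices $L$ and $L+y\zeta$ have the same conditional law. Replacing $L$ by $L+y\zeta$ adds $\lambda(G-G')y$ to $\operatorname{tr}(G-G')L\Lambda$. Averaging over $y$ gives

$$\mathbb E\big[\,|\varphi(\Lambda)|^2\ \big|\ L|_E\big]\le\Pr_{G,G'\in\mathcal C}[\lambda G=\lambda G']\le1/R .$$

So $\Lambda$ is heavy with conditional probability at most $4p^{2ut}/R$.

Call a sequence $\Lambda_1,\Lambda_2,\dots$ a *chain* if no term has its column space inside the sum of the earlier column spaces. By successive conditioning, a given chain of length $2d$ consists of heavy matrices with probability at most $(4p^{2ut}/R)^{2d}$. There are at most $p^{2dut}$ such chains. So, except with probability at most $(4p^{3dt}/R)^{2d}$, there is no heavy chain of length $2d$.

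In that case, a maximal heavy chain spans a subspace $E$ of dimension at most $2du$ that contains the columns of every heavy matrix. Let $\mathcal H$ be the space of all $\Lambda$ with columns in $E$. Then $\dim\mathcal H\le2d^3$. By Fourier inversion,

$$\Pr_{G\in\mathcal C}[GL=Y]=p^{-ut}\sum_\Lambda\varphi(\Lambda)\,\mathrm e(-\operatorname{tr}Y\Lambda).$$

The terms outside $\mathcal H$ contribute at most $p^{-ut}/2$ in absolute value. The terms in $\mathcal H$ give a real function of $Y$ that has mean $p^{-ut}$ and is constant on the cosets of $\mathcal H^\perp$. On some coset this function is at least $p^{-ut}$. That whole coset therefore lies in $\mathcal CL$. $\square$

The choice of coset in the next proof is a linear analogue of the density-restoring step of Göös, Lovett, Meka, Watson and Zuckerman (2016).

**Lemma 4:** *Let $\Delta=(4p^{3dt})^{2d}$. For every $\mathcal B\subseteq F^{d\times m}$ and uniform $L\in F^{m\times t}$,*

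$$\sum_{G_0\in\mathcal B}\Pr\big[(\mathcal B-G_0)L\cap T=\emptyset\big]\le2\Delta .$$

**Proof:** Let $N=|\mathcal B|\ge1$. We show that some term is at most $\Delta/N^2$. Deleting the corresponding $G_0$ from $\mathcal B$ can only increase the other terms. Induction then bounds the sum by $\Delta\sum_{i\ge1}i^{-2}<2\Delta$.

Put $R=N^{1/d}$. Choose a subspace $V$ and a coset $G_0+V^m$ maximizing

$$|\mathcal B\cap(G_0+V^m)|\,/\,R^{\dim V}.$$

The ratio is $1$ for $V=F^d$ and at most $1$ for $V=0$. So we may take $V\ne0$ and $G_0\in\mathcal B$. Let $\mathcal C=(\mathcal B-G_0)\cap V^m$.

If $\lambda$ does not vanish on $V$, then $\{G\in\mathcal C:\lambda G=w\}$ lies in a coset of $(V\cap\ker\lambda)^m$. By maximality it has at most $|\mathcal C|/R$ elements. By Lemma 3 and Lemma 2(i), $\mathcal CL$ misses $T$ with probability at most $\Delta/R^{2d}=\Delta/N^2$. $\square$

We use the covering bound of Yannakakis (1991), in the following form. Take a matrix whose rows are affine functions that are nonnegative on a polytope $C$, whose columns are points of $C$, and whose entries are the function values. Then its positive entries can be covered by $\operatorname{xc}(C)+1$ submatrices that have only positive entries.

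**Proposition 3:** *There is $c_2=c_2(k)$ such that $\operatorname{xc}(C_{p,m})\ge p^{dm-c_2}$ for every prime $p>k$ and every $m\ge1$.*

**Proof:** For $L\in F^{m\times t}$ and $Y_0\in F^{d\times t}$, the quantity

$$f(GL-Y_0)=\sum_jf_j\big(G(j)L-Y_0(j)\big)$$

is a linear function of the vertex $(e_{G(1)},\dots,e_{G(k)})$, and it is nonnegative. Use the pairs $(L,Y_0)$ as rows and the matrices $G$ as columns.

Choose $G_0$ and $L$ independently and uniformly. The entry in row $(L,G_0L)$ and column $G_0$ is $f(0)=1$. Suppose it lies in a given positive submatrix with column set $\mathcal B$. Then $G_0\in\mathcal B$, and $f((G-G_0)L)>0$ for all $G\in\mathcal B$. Hence $(\mathcal B-G_0)L$ misses $T$.

By Lemma 4, this event has probability at most $2\Delta p^{-dm}$. Therefore $\operatorname{xc}(C_{p,m})+1\ge p^{dm}/(2\Delta)$. The claim follows because $\Delta=p^{O(1)}$ and $\operatorname{xc}(C_{p,m})\ge1$. $\square$

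We now pass from the finite field to the integers.

**Theorem 3:** *Fix $k\ge2$. For every sufficiently large $n$ there are sets $W_1,\dots,W_k$, each of at most $n$ integers of absolute value at most $n^{\lfloor k/2\rfloor}$, such that*

$$\operatorname{xc}(S(W))\ge n^{\lceil k/2\rceil}\,2^{-O(\sqrt{\log n})}.$$

**Proof:** Let $m=\lfloor\sqrt{\log n}\rfloor$. By Bertrand's postulate there is a prime $p$ such that $\Gamma=(2k)^dp$ lies between $n^{1/m}/2$ and $n^{1/m}$. For large $n$ we have $p>k$.

Let $J=\{0,\dots,k^dp-1\}^m$, so that $|J|\le n$. Consider the sequences $(v_1,\dots,v_k)\in J^k$ whose differences of order $d$ vanish:

$$\sum_{h=0}^d(-1)^h\binom dh v_{i+h}=0,\qquad i=1,\dots,k-d.\tag{7}$$

These are $(k-d)m$ scalar equations. In each, the absolute values of the terms add up to less than $\Gamma$. Multiply the equations by $1,\Gamma,\Gamma^2,\dots$ and add them. By (5), the system (7) is equivalent to one equation

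$$w_1(v_1)+\dots+w_k(v_k)=0,$$

where the $w_j$ are integer linear forms with $|w_j|<\Gamma^{(k-d)m}\le n^{k-d}$ on $J$. Every $v_j$ occurs in (7), so (5) also shows that each $w_j$ is injective on $J$. Put $W_j=w_j(J)$.

Over $F$, a solution of (7) is determined by its first $d$ terms, and polynomials of degree less than $d$ give solutions. So the solutions over $F$ are exactly the sequences $(G(1),\dots,G(k))$ with $G\in F^{d\times m}$.

Each of these lifts to a solution in $J^k$: take the entries of $G$ in $\{0,\dots,p-1\}$ and evaluate $G(j)$ over $\mathbb Z$. Hence the linear map sending $e_{w_j(v)}$ to $e_{v\bmod p}$ in each class takes $S(W)$ onto $C_{p,m}$. By Proposition 3,

$$\operatorname{xc}(S(W))\ge p^{dm-c_2}\ge n^d\,\big(2(2k)^d\big)^{-dm}\,n^{-c_2/m}=n^d\,2^{-O(\sqrt{\log n})}.\qquad\square$$

**Theorem 4:** *Fix $k\ge2$. There is $c=c(k)$ such that, for every sufficiently large $n$, some set $X$ with $n_j\le n$ and $a_j\le n^c$ satisfies*

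$$\operatorname{xc}(P^+)\ge\operatorname{xc}(P)\ge n^{\lceil k/2\rceil}\,2^{-O(\sqrt{\log n})}.$$

*Among all instances with $n_j\le n$ and $a_j\le n^c$, the largest extension complexity of $P$, and likewise of $P^+$, is $n^{\lceil k/2\rceil\pm o(1)}$.*

**Proof:** Apply Proposition 2 to the sets of Theorem 3, with $H=n^{\lfloor k/2\rfloor}$. Since $S(W)$ is an affine image of a face of $P$, the lower bound follows from (1). Theorem 1 with $\beta=O(\log n)$ gives the matching upper bound. $\square$
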